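\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ltwo}{\mathrm L^2}
\newcommand{\Hone}{\mathrm H^1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}

\begin{document}

\title[Depth-Independent Deformation Stability]
{Depth-Independent Deformation Stability\\ of Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard deformation estimate for convolutional kernel networks and for
convolutional networks with learned filters, due to Bietti and Mairal, has a
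constant that grows linearly with the depth. We show that the depth factor can
be removed. The new estimate holds for all square-integrable inputs, for
deformations that are merely Lipschitz, for arbitrary nonexpansive maps on
patches, and for every sequence of pooling scales. Its dependence on the ratio
$\beta$ of patch size to pooling scale is $\beta^2$ in every dimension $d$, in
place of $\beta^{d+1}$.

The proof follows the commutator of the network with the deformation through
the layers. Each layer produces a new error only to the extent that pooling
removes energy from the signal. The interaction of this error with the earlier
ones is absorbed by a weighted Lyapunov functional.

We also find the exact dependence on the depth $n$ in two neighbouring models.
If the layers are only local and nonexpansive on $\Ltwo$, the optimal constant
is of order $\beta\sqrt n$. For the feature map of the convolutional neural
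tangent kernel, the optimal modulus under $\eps$-Lipschitz deformations is of
order $\min\{n\sqrt\eps,\sqrt n\}$, where the known bound was
$n^{7/4}\sqrt\eps+n^2\eps$.
\end{abstract}

\maketitle

\section{Introduction}

A representation of images or sounds should change little when the signal is
slightly deformed. For a signal $x$ on $\R^d$ and an $\eps$-Lipschitz
displacement field $\tau:\R^d\to\R^d$, with $0<\eps\leq1/2$, write
\[
L_\tau x(u)=x(u-\tau(u)).
\]
Since the work of Mallat \cite{Mallat}, deformation stability has meant an
estimate in which the distortion costs a multiple of $\eps$, while the
displacement counts only relative to the coarsest scale of the representation.
Such an estimate has to come from the architecture. However small $\tau\neq0$
is, $\|L_\tau x-x\|$ is comparable to $\|x\|$ for suitable signals of high
frequency.

For networks with learned filters, the reference result is that of Bietti and
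Mairal \cite{BM}. Consider
\begin{equation}\label{eq:network}
\Phi=F_nA_{\sigma_n}\cdots F_2A_{\sigma_2}F_1A_{\sigma_1},
\end{equation}
where $A_\sigma$ is Gaussian pooling at scale $\sigma$, and $F_k$ applies a
$1$-Lipschitz map to every patch of radius at most $\beta\sigma_k$, with
$\beta\geq1$. When the network ends with a pooling, their estimate reads
\begin{equation}\label{eq:BM}
\|\Phi(L_\tau x)-\Phi(x)\|
\leq
C\Bigl(\beta^{d+1}\,n\,\eps+\frac{\|\tau\|_\infty}{\sigma_n}\Bigr)\|x\|.
\end{equation}
It covers convolutional kernel networks and, after multiplication by the
product of the layer norms, ordinary convolutional networks.

The factor $n$ comes from adding one commutator for each layer. It makes
\eqref{eq:BM} uninformative once $\eps$ exceeds $1/n$. If the scales grow by a
fixed ratio, then $n$ is comparable to $\log(\sigma_n/\sigma_1)$, so the bound
also diverges as the input resolution is refined. Whether the layerwise
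commutators can really accumulate in this way has, as far as we know, remained
open. We prove that they cannot. For centred patches,
\begin{align}
\|\Phi(L_\tau x)-L_\tau\Phi(x)\|
&\leq C\beta^2\eps\,\|x\|,
\label{eq:intro-equivariance}\\
\|\Phi(L_\tau x)-\Phi(x)\|
&\leq C\Bigl(\beta^2\eps+\frac{\|\tau\|_\infty}{\bar\sigma}\Bigr)\|x\|,
\qquad
\bar\sigma^2:=\sum_{k=1}^n\sigma_k^2,
\label{eq:intro-invariance}
\end{align}
and the second estimate needs no centring. The constant $C$ depends only on
$d$ and on the shape of the pooling filter.

The argument has three parts. Let $x_k$ be the activation after $k$ stages, let
$e_k$ be its failure to follow an infinitesimal deformation, and let
$[Z]_\sigma^2$ denote, up to constants, the energy that $A_\sigma$ removes from
$Z$. First, the error produced at stage $k$ is bounded by a multiple of
$[x_{k-1}]_{\sigma_k}$, and
\begin{equation}\label{eq:intro-budget}
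\sum_k[x_{k-1}]_{\sigma_k}^2\leq C\|x\|^2.
\end{equation}
This alone replaces $n$ by $\sqrt n$.

Second, the new error is almost orthogonal to the error transported from the
earlier stages. With all brackets taken at scale $\sigma_k$,
\begin{equation}\label{eq:intro-recursion}
\|e_k\|^2
\leq
\|e_{k-1}\|^2-c[e_{k-1}]^2
+C_\beta[x_{k-1}]\bigl([x_{k-1}]+[e_{k-1}]+V_k^{1/2}\bigr).
\end{equation}
Here $V_k$ is the energy of the pooled error, weighted by the local variance of
the gradient of the deformation. The term $[x_{k-1}][e_{k-1}]$ is absorbed by
the damping $-c[e_{k-1}]^2$.

The remaining difficulty is $V_k$. The gradient of a Lipschitz field may
oscillate at every scale, and the error may concentrate where it does. We
therefore smooth the deformation a little more at each stage and weight the
error by the squared gradient of the smoothed field. Up to terms controlled by
the damping, this weighted energy drops by $V_k$ at stage $k$, which closes the
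estimate.

\subsection{Our principal contributions}

We obtain the following results.
\begin{enumerate}
\item
We prove \eqref{eq:intro-equivariance} and \eqref{eq:intro-invariance}
(Theorem~\ref{thm:main}). No smoothness of the nonlinearities and no relation
between successive scales is required. Box pooling is allowed as well as
Gaussian pooling, and a stage may contain several unpooled layers.

\item
We show that the way in which the layers are normalized decides the answer. For
local layers that are only nonexpansive on $\Ltwo$, the constant is at most
$C\beta\sqrt n$ (Theorem~\ref{thm:local}). This order is attained for every
nondecreasing sequence of scales (Proposition~\ref{prop:lower-local}).

\item
For the convolutional neural tangent kernel we prove the bound
$C\min\{\beta n\sqrt\eps,\sqrt n\}$ (Theorem~\ref{thm:ntk}). For fixed $\beta$,
it is attained in every architecture with at least two input channels
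(Proposition~\ref{prop:lower-ntk}).
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:related} compares these results with earlier ones.
Section~\ref{sec:prelim} defines the networks and reduces the problem to
infinitesimal deformations. Section~\ref{sec:recursion} derives the layerwise
recursion, and Section~\ref{sec:lyapunov} constructs the Lyapunov functional and
proves the main theorem. Sections~\ref{sec:local} and~\ref{sec:ntk} treat local
layers and the tangent kernel. The lower bounds are in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} records what
remains open.

\section{Relation to existing work}\label{sec:related}

Mallat \cite{Mallat} proved deformation stability of the wavelet scattering
transform by bounding the commutator of one layer with $L_\tau$ and summing over
the layers. Bietti and Mairal adapted this method to obtain \eqref{eq:BM}, which
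is the result closest to ours. A bound linear in the depth was also proved in
\cite{Qiu} for networks whose filters are expanded in a fixed smooth basis. For
the convolutional neural tangent kernel, the estimate of \cite{BMntk} has the
distortion term $n^{7/4}\sqrt\eps+n^2\eps$ at fixed $\beta$.

Bounds without a depth factor are available for restricted signal classes
\cite{WB}. They estimate $\|L_\tau x-x\|$ and then use nonexpansiveness, so they
charge the displacement at the bandwidth of the signal and do not give
\eqref{eq:intro-invariance}. Chung \cite{Chung} obtains estimates that are
uniform in the number of scales for a specific feature map built from random
dyadic shifts, under affine or $C^2$ deformations.

Nicola and Trapasso \cite{NT} extended Mallat's theorem to $C^{1+\alpha}$
deformations, and wave-packet scattering is studied in \cite{GT}. In
\cite[(1.6)]{NT}, an inequality of the form \eqref{eq:intro-invariance} is
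singled out as the one suggested by scaling for Lipschitz deformations.
Theorem~\ref{thm:main} proves an inequality of this form for networks with
intermediate pooling. It does not apply to the scattering transform, which
propagates its signals without pooling them.

Several ingredients are known. Lemma~\ref{lem:friedrichs} is a form of the
Friedrichs commutator lemma, as used in \cite{DL}. Paying for a sum of local
variances with a bounded weight is the idea of the Bellman-function proof of the
Carleson embedding theorem; see \cite{NTV}. A Lyapunov functional that adds a
commutator defect to a dissipated energy, and absorbs the production term by
Young's inequality, is used in \cite{Nystrom} along gradient flow, with the
damping as a hypothesis. The additivity of patch variances under composition is
the observation behind the effective receptive field of \cite{Luo}.

\section{Preliminaries}\label{sec:prelim}

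Signals are elements of $\Ltwo=\Ltwo(\R^d;\cH)$, where the channel space $\cH$
is a real separable Hilbert space that may change from layer to layer. We write
$|\cdot|$ for pointwise norms, using the Frobenius norm for matrices, and
$\|\cdot\|$ for the norm of $\Ltwo$. Set $T_aZ(u)=Z(u-a)$ and
$\nu*Z=\int T_aZ\d\nu(a)$. The centred Gaussian measure with covariance
$\rho^2I$ is denoted by $\gamma_\rho$.

We use two classical facts; see \cite{BL}. A Lipschitz curve in a Hilbert space
is differentiable almost everywhere and is the integral of its derivative. A
$1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a
$1$-Lipschitz extension to the whole space (Kirszbraun's theorem).

\subsection{Pooling}

Fix a probability density $h$ on $\R^d$ whose distributional gradient $Dh$ is a
measure, and assume that
\begin{equation}\label{eq:h}
\int b\,h(b)\d b=0,
\qquad
\int(1+|b|)^3\bigl(h(b)\d b+\mathrm d|Dh|(b)\bigr)<\infty.
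\end{equation}
The Gaussian density and the normalized indicator of a centred cube both
qualify. Put $h_\sigma(b)=\sigma^{-d}h(b/\sigma)$ and $A_\sigma Z=h_\sigma*Z$.
Throughout, $C,c,c_0$ are positive constants that depend only on $d$ and $h$.

With the unitary Fourier transform, define
\[
[Z]_\rho^2:=\int\min\{1,\rho^2|\xi|^2\}\,|\widehat Z(\xi)|^2\d\xi.
\]
This seminorm is nondecreasing in $\rho$, and $[Z]_\rho\leq\rho\|\nabla Z\|$.

\begin{lemma}\label{lem:seminorm}
For $Z,Z'\in\Ltwo$, $\rho>0$ and $a\in\R^d$,
\begin{align}
\|T_aZ-Z\|&\leq(2+|a|/\rho)[Z]_\rho,
\label{eq:shift}\\
[Z]_\rho^2&\leq\iint\|T_aZ-T_{a'}Z\|^2\d\gamma_\rho(a)\d\gamma_\rho(a').
\label{eq:gauss}
\end{align}
If $\nu$ is a centred probability measure with
$\int|a|^2\d\nu\leq\Lambda\rho^2$, where $\Lambda\geq1$, then
\begin{equation}\label{eq:centred}
|\langle\nu*Z-Z,Z'\rangle|\leq2\Lambda[Z]_\rho[Z']_\rho.
\end{equation}
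\end{lemma}

\begin{proof}
Apply Plancherel's theorem. For \eqref{eq:shift}, use
$|e^{-ia\cdot\xi}-1|\leq\min\{2,|a||\xi|\}$. The right side of \eqref{eq:gauss}
has the symbol $2(1-e^{-\rho^2|\xi|^2})\geq\min\{1,\rho^2|\xi|^2\}$. Finally,
the characteristic function of $\nu$ differs from $1$ by at most
$\min\{2,\Lambda\rho^2|\xi|^2/2\}$.
\end{proof}

\begin{lemma}\label{lem:pooling}
For $Z,Z'\in\Ltwo$ and $\sigma>0$,
\begin{equation}\label{eq:pooling}
\|A_\sigma Z\|^2\leq\|Z\|^2-c_0[Z]_\sigma^2,
\qquad
\sigma\|\nabla A_\sigma Z\|\leq C[Z]_\sigma.
\end{equation}
If $K_{ij}$ denotes convolution with the measure $\partial_i(b_jh_\sigma(b))$,
then
\begin{equation}\label{eq:Kij}
|\langle K_{ij}Z,Z'\rangle|\leq C[Z]_\sigma[Z']_\sigma.
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Let $\mathsf h$ be the characteristic function of
$h$. The covariance of $h$ is nondegenerate, $|\mathsf h(\xi)|<1$ for
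$\xi\neq0$, and $\mathsf h$ tends to zero at infinity. Hence
$1-|\mathsf h(\xi)|^2\geq c_0\min\{1,|\xi|^2\}$. Since $Dh$ is finite,
$|\xi||\mathsf h(\xi)|\leq C\min\{1,|\xi|\}$. This gives \eqref{eq:pooling}. The
symbol of $K_{ij}$ has modulus $|\xi_i\partial_j\mathsf h(\xi)|$. It is bounded
because $\partial_i(b_jh)$ is a finite measure, and it is at most $C|\xi|^2$
because $\nabla\mathsf h(0)=0$ and $D^2\mathsf h$ is bounded.
\end{proof}

\subsection{Layers and networks}

A \emph{layer} is a $1$-Lipschitz map
$F:\Ltwo(\R^d;\cH)\to\Ltwo(\R^d;\cH')$ that commutes with translations and
satisfies $F(0)=0$. We call it a \emph{patch layer of radius $r$} if there is a
centred probability measure $p$ with $\int|a|^2\d p\leq r^2$ such that, for all
$Z,Z'$,
\begin{equation}\label{eq:patch}
|F(Z)(u)-F(Z')(u)|^2
\leq
\int|Z(u+a)-Z'(u+a)|^2\d p(a)
\quad\text{for a.e. }u.
\end{equation}
The basic example is $F(Z)(u)=M(PZ(u))$, where
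\begin{equation}\label{eq:P}
PZ(u):=\bigl(Z(u+a)\bigr)_a\in\Ltwo(p;\cH)
\end{equation}
is patch extraction and $M$ is $1$-Lipschitz with $M(0)=0$. Taking $p$ uniform
on a patch and $M$ a kernel feature map gives the layers of \cite{BM}. The
identity is a patch layer of radius zero.

\begin{remark}\label{rem:examples}
Let $F(Z)(u)=\mathsf s\bigl(\sum_{a\in S}W_aZ(u+a)\bigr)$, where $S$ is a finite
centred stencil and $\mathsf s$ is a $1$-Lipschitz activation vanishing at zero.
Then $F/\Lambda$ is a patch layer for
$\Lambda=|S|^{1/2}\|(W_a)_{a\in S}\|_{\mathrm{op}}$, the matrices $W_a$ being
placed side by side. This is the normalization used in \cite{Cisse}. The
composition of patch layers with measures $p_1$ and $p_2$ is a patch layer with
measure $p_1*p_2$. Thus a block of unpooled layers is a single patch layer, and
the squared radii add.
\end{remark}

A \emph{network} is a map \eqref{eq:network} with arbitrary $\sigma_k>0$ and
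layers $F_k$. Its activations are $x_0=x$ and $x_k=F_k(A_{\sigma_k}x_{k-1})$.

\begin{lemma}\label{lem:budget}
For every network, $x_k\in\Hone$ for $k\geq1$, and
\begin{equation}\label{eq:budget}
c_0\sum_{k=1}^n[x_{k-1}]_{\sigma_k}^2\leq\|x\|^2,
\qquad
\bar\sigma\|\nabla x_n\|\leq C\|x\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:pooling}, $\|x_k\|^2\leq\|x_{k-1}\|^2-c_0[x_{k-1}]_{\sigma_k}^2$,
and the first bound follows by summation. Every layer satisfies
$\|T_aF(Z)-F(Z)\|\leq\|T_aZ-Z\|$. It therefore preserves $\Hone$, with
$\|\nabla F(Z)\|\leq\|\nabla Z\|$, and the same is true of pooling. Hence, for
every $k$,
\[
\sigma_k\|\nabla x_n\|
\leq\sigma_k\|\nabla A_{\sigma_k}x_{k-1}\|
\leq C[x_{k-1}]_{\sigma_k}.
\]
Squaring and summing gives the second bound.
\end{proof}

\subsection{Infinitesimal deformations}

A vector field $v$ on $\R^d$ is \emph{admissible} if it is smooth and bounded
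and $|Dv|\leq1$. A \emph{variation} of a network consists of an admissible $v$
and a curve of inputs $s\mapsto x^s$, with $x=x^0\in\Hone$, such that each
activation $s\mapsto x_k^s\in\Ltwo$ has a derivative $y_k$ at $s=0$, and
$y_0=v\cdot\nabla x$.

\begin{lemma}\label{lem:reduction}
Suppose that every variation of $\Phi$ satisfies
$\|y_n-v\cdot\nabla x_n\|\leq K\|x\|$. Then, for all $x\in\Ltwo$ and all
$\eps$-Lipschitz $\tau$ with $0<\eps\leq1/2$,
\begin{align*}
\|\Phi(L_\tau x)-L_\tau\Phi(x)\|&\leq CK\eps\|x\|,\\
\|\Phi(L_\tau x)-\Phi(x)\|
&\leq C\bigl(K\eps+\|\tau\|_\infty/\bar\sigma\bigr)\|x\|.
\end{align*}
\end{lemma}

\begin{proof}
For $0\leq t\leq1$, the map $g_t=\mathrm{id}-t\tau$ is bi-Lipschitz, and
composition with $g_t$ or $g_t^{-1}$ has norm at most $2^{d/2}$ on $\Ltwo$.
Differentiating $Z\circ g_t$ in $t$ gives
\begin{equation}\label{eq:displacement}
\|Z\circ g_t-Z\circ g_{t'}\|\leq C|t-t'|\,\|\tau\|_\infty\|\nabla Z\|,
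\qquad Z\in\Hone.
\end{equation}
By \eqref{eq:budget}, the second assertion therefore follows from the first.

Projecting the values of $\tau$ onto large balls and mollifying gives smooth,
bounded, $\eps$-Lipschitz fields that converge to $\tau$ locally uniformly. The
corresponding operators converge strongly to $L_\tau$. Since $\Phi$ is
continuous, we may assume that $\tau$ is smooth and bounded and that
$x\in C_c^\infty$.

Set $x^t=x\circ g_1\circ g_t^{-1}$. Then $x^0=L_\tau x$, $x^1=x$, and
$\|x^t\|\leq C\|x\|$. Since $x^t\circ g_t$ does not depend on $t$,
\[
\partial_tx^t=v^t\cdot\nabla x^t,
\qquad
v^t:=\tau\circ g_t^{-1},
\qquad
|Dv^t|\leq2\sqrt d\,\eps.
\]
The curves $t\mapsto x_k^t$ are Lipschitz in $\Ltwo$, so they are all
differentiable at almost every $t$. At such a time, a linear change of parameter
produces a variation with field $v^t/(2\sqrt d\,\eps)$. Hence
\[
\|\partial_tx_n^t-v^t\cdot\nabla x_n^t\|\leq CK\eps\|x\|.
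\]
By \eqref{eq:budget} and \eqref{eq:displacement}, the curve
$t\mapsto x_n^t\circ g_t$ is Lipschitz. It joins $\Phi(L_\tau x)$ to
$L_\tau\Phi(x)$, and its derivative is
$(\partial_tx_n^t-v^t\cdot\nabla x_n^t)\circ g_t$ almost everywhere. Integration
in $t$ completes the proof.
\end{proof}

\section{The layerwise commutator recursion}\label{sec:recursion}

We consider one stage of a variation and suppress its index. Thus $A=A_\sigma$
is followed by a patch layer $F$ with measure $p$ and radius
\[
\rho=\beta\sigma,\qquad\beta\geq1.
\]
The incoming activation and its derivative are $x\in\Hone$ and $y$, and the
outgoing ones are $x^+=F(Ax)$ and $y^+$. Let $v$ be any admissible field, not
necessarily the one at the input of the network, and put
\[
v^+=\gamma_\rho*v,
\qquad
G=Dv,
\qquad
G^+=Dv^+=\gamma_\rho*G,
\]
where $G_{ij}=\partial_jv_i$. The field $v^+$ is again admissible. The incoming,
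pooled and outgoing \emph{defects} are
\[
e=y-v\cdot\nabla x,
\qquad
\varphi=Ae,
\qquad
e^+=y^+-v^+\cdot\nabla x^+.
\]

\subsection{Transport and source}

The contribution of the pooling is the commutator
\begin{equation}\label{eq:C}
\mathcal Cx(u):=A(v\cdot\nabla x)(u)-v(u)\cdot\nabla Ax(u)
=\int h_\sigma(b)\bigl(v(u-b)-v(u)\bigr)\cdot\nabla x(u-b)\d b.
\end{equation}
Since $v$ is bounded, $\mathcal C$ is continuous from $\Hone$ to $\Ltwo$, and in
estimating it we may assume that $x\in C_c^\infty$. Note that
$\nabla x(u-b)=-\nabla_b\bigl(x(u-b)-x(u)\bigr)$. For a smooth field $w(b)$ with
bounded derivative, integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\begin{split}
&\int h_\sigma(b)\,w(b)\cdot\nabla x(u-b)\d b\\
&\qquad=
\int(T_bx-x)(u)
\bigl(w(b)\cdot\mathrm dDh_\sigma(b)
+h_\sigma(b)\operatorname{div}w(b)\d b\bigr).
\end{split}
\end{equation}

\begin{lemma}\label{lem:friedrichs}
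One has $\|\mathcal Cx\|\leq C[x]_\sigma$.
\end{lemma}

\begin{proof}
Take $w(b)=v(u-b)-v(u)$ in \eqref{eq:ibp}. Then $|w(b)|\leq|b|$ and
$|\operatorname{div}w|\leq\sqrt d$. Minkowski's inequality and \eqref{eq:shift}
give
\[
\|\mathcal Cx\|
\leq[x]_\sigma\int\Bigl(2+\frac{|b|}\sigma\Bigr)
\bigl(|b|\d|Dh_\sigma|(b)+\sqrt d\,h_\sigma(b)\d b\bigr).
\]
The integral is independent of $\sigma$ and finite by \eqref{eq:h}.
\end{proof}

\begin{proposition}\label{prop:recursion}
For $a\in\R^d$, define the source
\[
S_a:=\mathcal Cx+(v-T_av^+)\cdot\nabla Ax.
\]
Then
\begin{equation}\label{eq:source}
\|S_a\|\leq C\beta(1+|a|/\rho)[x]_\sigma,
\end{equation}
and, for every bounded continuous weight $\omega\geq0$,
\begin{equation}\label{eq:recursion}
\int\omega|e^+|^2\d u
\leq
\iint(T_a\omega)\,|\varphi+S_a|^2\d u\d p(a).
\end{equation}
\end{proposition}

\begin{proof}
Since $|v-T_av^+|\leq|a|+\sqrt d\,\rho$, the bound \eqref{eq:source} follows
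from Lemma~\ref{lem:friedrichs} and \eqref{eq:pooling}.

Let $X^s$ be the curve of pooled activations, so that $X^0=Ax$ and the
derivative at zero is $Ay$. Fix $q\in\R^d$. At $s=0$, the curve $T_{sq}X^s$ has
derivative $Ay-q\cdot\nabla Ax$, and $F(T_{sq}X^s)=T_{sq}F(X^s)$ has derivative
$y^+-q\cdot\nabla x^+$. Apply \eqref{eq:patch} to $T_{sq}X^s$ and $X^0$, and
divide by $s^2$. Both sides converge in $\mathrm L^1$, so
\[
|y^+(u)-q\cdot\nabla x^+(u)|^2
\leq
\int|Ay(u+a)-q\cdot\nabla Ax(u+a)|^2\d p(a)
\]
for almost every $u$. Both sides are quadratic polynomials in $q$ with
integrable coefficients. Outside one null set the inequality holds for all
rational $q$, and hence for all $q$. Choose $q=v^+(u)$, multiply by $\omega(u)$,
integrate, and replace $u$ by $u-a$. This gives \eqref{eq:recursion}, because
$Ay=\varphi+\mathcal Cx+v\cdot\nabla Ax$.
\end{proof}

The nonlinearity does not appear in \eqref{eq:recursion}, and we have not
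assumed that it is differentiable.

\subsection{Oscillation of the deformation gradient}

Define
\begin{equation}\label{eq:V}
\begin{split}
V&:=\int\bigl(\gamma_\rho*|G|^2-|G^+|^2\bigr)|\varphi|^2\d u\\
&\phantom{:}=\frac12\iint\bigl\||T_aG-T_{a'}G|\,\varphi\bigr\|^2
\d\gamma_\rho(a)\d\gamma_\rho(a'),
\end{split}
\end{equation}
and set $N:=V^{1/2}+\rho\|\nabla\varphi\|$. By \eqref{eq:pooling},
\begin{equation}\label{eq:N}
\rho\|\nabla\varphi\|\leq C\beta[e]_\sigma,
\qquad
N\leq V^{1/2}+C\beta[e]_\sigma.
\end{equation}
The quantity $V$ controls the oscillation of $G$ only on average over Gaussian
shifts. Because $\varphi$ belongs to $\Hone$, this extends to every individual
shift.

\begin{lemma}\label{lem:oscillation}
Let $m$ be one of the functions $G_{ij}$, $|G|^2$, $|G^+|^2$ and
$|G^+|^2G_{ij}$. Then, for every $a\in\R^d$,
\begin{equation}\label{eq:oscillation}
\|(T_am-m)\varphi\|\leq C(1+|a|/\rho)N,
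\qquad
[m\varphi]_\rho\leq CN.
\end{equation}
\end{lemma}

\begin{proof}
For any scalar function with $|m|\leq1$,
\begin{equation}\label{eq:leibniz}
\|T_a(m\varphi)-(T_am)\varphi\|\leq|a|\,\|\nabla\varphi\|.
\end{equation}
Together with \eqref{eq:gauss}, this yields
\begin{equation}\label{eq:product-seminorm}
[m\varphi]_\rho^2
\leq
2\iint\|(T_am-T_{a'}m)\varphi\|^2\d\gamma_\rho(a)\d\gamma_\rho(a')
+C\rho^2\|\nabla\varphi\|^2.
\end{equation}
For $m=G_{ij}$, the second bound in \eqref{eq:oscillation} now follows from
\eqref{eq:V}. The first follows from the second by \eqref{eq:shift} and
\eqref{eq:leibniz}.

The first bound passes to $G^+_{ij}$, since
\[
T_aG^+_{ij}-G^+_{ij}
=\int\bigl((T_{a+a'}G_{ij}-G_{ij})-(T_{a'}G_{ij}-G_{ij})\bigr)
\d\gamma_\rho(a').
\]
It also passes to finite sums and to products of functions bounded by one, and
so it holds for every $m$ in the list. For these functions the second bound
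follows from the first and \eqref{eq:product-seminorm}.
\end{proof}

\subsection{Interaction of the source with the transported defect}

The Cauchy--Schwarz inequality bounds the cross term in \eqref{eq:recursion} by
$C\beta\|\varphi\|[x]_\sigma$. The next result replaces $\|\varphi\|$ by $N$.

\begin{proposition}\label{prop:interaction}
For $\omega=1$ and for $\omega=|G^+|^2$,
\[
\Bigl|\int\bigl\langle(T_a\omega)\varphi,S_a\bigr\rangle\d p(a)\Bigr|
\leq C\beta N[x]_\sigma.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:source} and \eqref{eq:oscillation}, replacing $T_a\omega$ by
$\omega$ changes the integral by at most
\[
C\beta N[x]_\sigma\int(1+|a|/\rho)^2\d p(a)\leq C\beta N[x]_\sigma.
\]
It remains to pair $\omega\varphi$ with
\begin{equation}\label{eq:mean-source}
\int S_a\d p(a)=\mathcal Cx+(v-\nu*v)\cdot\nabla Ax,
\qquad
\nu:=p*\gamma_\rho.
\end{equation}
Introduce the Taylor remainder
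\[
R_b(u):=v(u-b)-v(u)+G(u)b=-\int_0^1(T_{sb}G-G)(u)\,b\d s.
\]
Lemma~\ref{lem:oscillation} gives
\begin{equation}\label{eq:taylor}
\bigl\||R_b|\,\varphi\bigr\|\leq C|b|(1+|b|/\rho)N.
\end{equation}
The measure $\nu$ is centred and has second moment at most $(d+1)\rho^2$. Thus
$\nu*v-v=\int R_b\d\nu(b)$ and
$\bigl\||\nu*v-v|\,\varphi\bigr\|\leq C\rho N$. The second term in
\eqref{eq:mean-source} therefore contributes at most
$C\rho N\|\nabla Ax\|\leq C\beta N[x]_\sigma$.

For the first term, insert $v(u-b)-v(u)=-G(u)b+R_b(u)$ in \eqref{eq:C} and apply
\eqref{eq:ibp} to the remainder. Since
$\operatorname{div}_bR_b=-\operatorname{tr}(T_bG-G)$,
\[
\mathcal Cx
=-\sum_{i,j}G_{ij}K_{ij}x
+\int(T_bx-x)\bigl(R_b\cdot\mathrm dDh_\sigma(b)
-\operatorname{tr}(T_bG-G)\,h_\sigma(b)\d b\bigr).
\]
By \eqref{eq:Kij}, \eqref{eq:oscillation} and $\sigma\leq\rho$, the pairing of
the sum with $\omega\varphi$ is at most
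\[
C[x]_\sigma\sum_{i,j}[\omega G_{ij}\varphi]_\sigma\leq CN[x]_\sigma
\]
in absolute value. By \eqref{eq:shift}, \eqref{eq:oscillation} and
\eqref{eq:taylor}, that of the integral is at most
\[
CN[x]_\sigma\int\Bigl(1+\frac{|b|}\sigma\Bigr)^2
\bigl(|b|\d|Dh_\sigma|(b)+h_\sigma(b)\d b\bigr)
\leq CN[x]_\sigma.\qedhere
\]
\end{proof}

\section{A Lyapunov functional and depth-independent stability}
\label{sec:lyapunov}

We keep the notation of Section~\ref{sec:recursion} and set
\[
\mathscr E=\|e\|^2,
\qquad
\mathscr W=\int|G|^2|e|^2\d u.
\]
The quantities $\mathscr E^+$ and $\mathscr W^+$ are defined in the same way
from $e^+$ and $G^+$. Pooling damps $\mathscr E$ by $c_0[e]_\sigma^2$. We first
show that smoothing the field damps $\mathscr W$ by $V$.

\begin{lemma}\label{lem:weight}
One has
\[
\int\bigl(p*|G^+|^2\bigr)|\varphi|^2\d u
\leq\mathscr W-V+C\beta N[e]_\sigma.
\]
\end{lemma}

\begin{proof}
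Let $(\nu,m)$ be either $(p,|G^+|^2)$ or $(\gamma_\rho,|G|^2)$, and let
$\check\nu$ be the reflection of $\nu$. Moving the translation onto $\varphi$
and expanding the square gives
\[
\int(\nu*m-m)|\varphi|^2\d u
=\iint m\,|T_{-a}\varphi-\varphi|^2\d u\d\nu(a)
+2\langle m\varphi,\check\nu*\varphi-\varphi\rangle.
\]
By \eqref{eq:centred}, \eqref{eq:oscillation} and \eqref{eq:N}, the right side
is at most
\[
d\rho^2\|\nabla\varphi\|^2+C[m\varphi]_\rho[\varphi]_\rho
\leq CN\rho\|\nabla\varphi\|
\leq C\beta N[e]_\sigma.
\]
Use this for the first pair, then the definition of $V$, and then the second
pair. The result is
\[
\int\bigl(p*|G^+|^2\bigr)|\varphi|^2\d u
\leq\int|G|^2|\varphi|^2\d u-V+C\beta N[e]_\sigma.
\]
Finally, $|\varphi|^2\leq|e|^2+2\langle\varphi,\varphi-e\rangle$ pointwise.
Applying \eqref{eq:centred} at scale $\sigma$ to the density $h_\sigma$, and
then \eqref{eq:oscillation}, we obtain
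\[
\int|G|^2|\varphi|^2\d u
\leq\mathscr W+2\bigl\langle|G|^2\varphi,Ae-e\bigr\rangle
\leq\mathscr W+CN[e]_\sigma.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lyapunov}
There is $\eta=\eta(d,h)>0$ such that
$\mathscr L:=\mathscr E+\eta\beta^{-2}\mathscr W$ satisfies
\[
\mathscr L^+\leq\mathscr L+C\beta^4[x]_\sigma^2.
\]
\end{proposition}

\begin{proof}
All brackets are taken at scale $\sigma$. Expand the square in
\eqref{eq:recursion}, and use \eqref{eq:source} and
Proposition~\ref{prop:interaction}. For $\omega=1$, the first bound in
\eqref{eq:pooling} gives
\begin{equation}\label{eq:E-step}
\mathscr E^+\leq\mathscr E-c_0[e]^2+C\beta N[x]+C\beta^2[x]^2.
\end{equation}
For $\omega=|G^+|^2$, Lemma~\ref{lem:weight} gives
\[
\mathscr W^+\leq\mathscr W-V+C\beta N\bigl([e]+[x]\bigr)+C\beta^2[x]^2.
\]
By \eqref{eq:N} and Young's inequality, there is $C_1=C_1(d,h)$ such that
\begin{equation}\label{eq:W-step}
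\mathscr W^+\leq\mathscr W-\tfrac12V+C_1\beta^2\bigl([e]^2+[x]^2\bigr).
\end{equation}
Put $\eta=c_0/(2C_1)$, and add $\eta\beta^{-2}$ times \eqref{eq:W-step} to
\eqref{eq:E-step}. Using \eqref{eq:N} once more,
\begin{align*}
\mathscr L^+-\mathscr L
&\leq-\frac{c_0}2[e]^2-\frac{\eta V}{2\beta^2}+C\beta N[x]+C\beta^2[x]^2\\
&\leq-c\beta^{-2}N^2+C\beta N[x]+C\beta^2[x]^2.
\end{align*}
The maximum of the last expression over $N\geq0$ is at most $C\beta^4[x]^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq1$, $\beta\geq1$ and $\sigma_1,\ldots,\sigma_n>0$. Let $\Phi$ be a
network \eqref{eq:network} in which $F_k$ is a patch layer of radius
$\beta\sigma_k$. Then, for every $x\in\Ltwo$ and every $\eps$-Lipschitz $\tau$
with $0<\eps\leq1/2$,
\[
\|\Phi(L_\tau x)-L_\tau\Phi(x)\|\leq C\beta^2\eps\|x\|.
\]
If $\tau$ is also bounded, then
\[
\|\Phi(L_\tau x)-\Phi(x)\|
\leq C\Bigl(\beta^2\eps+\frac{\|\tau\|_\infty}{\bar\sigma}\Bigr)\|x\|.
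\]
The constant $C$ depends only on $d$ and $h$.
\end{theorem}

\begin{proof}
Consider a variation with field $v$, and define
\[
v_0=v,
\qquad
v_k=\gamma_{\beta\sigma_k}*v_{k-1},
\qquad
e_k=y_k-v_k\cdot\nabla x_k.
\]
Since $e_0=0$, the functional $\mathscr L$ vanishes at the input. Apply
Proposition~\ref{prop:lyapunov} at stage $k$ with the field $v_{k-1}$, and sum
over $k$. By \eqref{eq:budget},
\[
\|e_n\|^2\leq C\beta^4\sum_{k=1}^n[x_{k-1}]_{\sigma_k}^2\leq C\beta^4\|x\|^2.
\]
Moreover, $v_n=\gamma_{\beta\bar\sigma}*v$, so
$\|v_n-v\|_\infty\leq\sqrt d\,\beta\bar\sigma$. The second bound in
\eqref{eq:budget} gives
\[
\|y_n-v\cdot\nabla x_n\|
\leq\|e_n\|+\sqrt d\,\beta\bar\sigma\|\nabla x_n\|
\leq C\beta^2\|x\|.
\]
Both assertions now follow from Lemma~\ref{lem:reduction}.
\end{proof}

\begin{remark}\label{rem:scope}
A layer with an uncentred patch is a translate of a layer with a centred one.
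Since all stages commute with translations, centring the patches only translates
the output. The second estimate in Theorem~\ref{thm:main} therefore holds
without centring, and so for all the kernel networks covered by \eqref{eq:BM}.
It passes to every predictor $f(x)=\langle w,\Phi(x)\rangle$, with the factor
$\|w\|$.

If only $F_k/\Lambda_k$ is a patch layer, as in Remark~\ref{rem:examples}, apply
the theorem to the layers
$Z\mapsto(\Lambda_1\cdots\Lambda_k)^{-1}F_k(\Lambda_1\cdots\Lambda_{k-1}Z)$.
Both estimates then hold with the factor $\Lambda_1\cdots\Lambda_n$, and with no
other dependence on the depth.
\end{remark}

\section{Layers constrained in operator norm}\label{sec:local}

A convolution can also be normalized by its operator norm on $\Ltwo$, as in
\cite{Sedghi,Trockman}. The resulting layers need not satisfy \eqref{eq:patch}.
We call a layer \emph{local of radius $r$} if, for every cube $Q$, the
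restriction of $F(Z)$ to $Q$ depends only on the restriction of $Z$ to the
$r$-neighbourhood of $Q$. No further structure is assumed.

\begin{theorem}\label{thm:local}
Let $\beta\geq1$, and suppose that each $F_k$ is local of radius
$\beta\sigma_k$. Then both estimates of Theorem~\ref{thm:main} hold with
$\beta\sqrt n$ in place of $\beta^2$.
\end{theorem}

\begin{proof}
Consider one stage of a variation with field $v$, and put $r=\beta\sigma$,
$X=Ax$ and $Y=Ay$. We claim that
\begin{equation}\label{eq:local-step}
\|y^+-v\cdot\nabla x^+\|\leq\|Y-v\cdot\nabla X\|+Cr\|\nabla X\|.
\end{equation}
Let $Z^s=X+s\,v\cdot\nabla X$ for $s>0$. Its distance from the curve of pooled
activations is $s\|Y-v\cdot\nabla X\|+o(s)$. Since $F$ is $1$-Lipschitz, it
suffices to prove that
\[
\limsup_{s\downarrow0}\|\Delta_s\|\leq Cr\|\nabla X\|,
\qquad
\Delta_s:=s^{-1}\bigl(F(Z^s)-x^+\bigr)-v\cdot\nabla x^+.
\]

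Partition $\R^d$ into cubes $Q$ of side $r$. Let $Q^*$ be the concentric cube of
side $3r$, and let $v_Q$ be the value of $v$ at the centre. For $Z\in\Hone$,
define
\[
\delta_s(Z)^2
:=\sum_Q\bigl\|s^{-1}(T_{-sv_Q}Z-Z)-v_Q\cdot\nabla Z\bigr\|_{\Ltwo(Q^*)}^2.
\]
When $s\|v\|_\infty\leq r$, the seminorm $\delta_s(Z)$ is at most
$C\|v\|_\infty\|\nabla Z\|$. It tends to zero for $Z\in C_c^\infty$, and hence
for every $Z\in\Hone$.

Replacing two signals by their restrictions to $Q^*$ shows that
\[
\|F(Z)-F(Z')\|_{\Ltwo(Q)}\leq\|Z-Z'\|_{\Ltwo(Q^*)}.
\]
Since $F$ commutes with translations, on $Q$ we have
\begin{align*}
\Delta_s
={}&s^{-1}\bigl(F(Z^s)-F(T_{-sv_Q}X)\bigr)\\
&+\bigl(s^{-1}(T_{-sv_Q}x^+-x^+)-v_Q\cdot\nabla x^+\bigr)
+(v_Q-v)\cdot\nabla x^+.
\end{align*}
The cubes $Q^*$ have bounded overlap, and $|v-v_Q|\leq Cr$ on $Q^*$. Therefore
\[
\|\Delta_s\|
\leq Cr\|\nabla X\|+\delta_s(X)+\delta_s(x^+)+Cr\|\nabla x^+\|.
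\]
As $\|\nabla x^+\|\leq\|\nabla X\|$, this proves \eqref{eq:local-step}.

Now put $e_k=y_k-v\cdot\nabla x_k$, with the same field at every stage. We have
$Y-v\cdot\nabla X=Ae+\mathcal Cx$. Lemma~\ref{lem:friedrichs},
\eqref{eq:pooling} and \eqref{eq:local-step} give
\[
\|e_k\|\leq\|e_{k-1}\|+C\beta[x_{k-1}]_{\sigma_k}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budget},
$\|e_n\|\leq C\beta\sqrt n\,\|x\|$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{The convolutional neural tangent kernel}\label{sec:ntk}

We use the feature map of \cite{BMntk} for ReLU networks. Let $\psi_0$ and
$\psi_1$ be feature maps of the arc-cosine kernels \cite{ChoSaul}. Both vanish
at the origin, and for nonzero $z,z'$ at angle $\theta$,
\begin{align*}
\langle\psi_0(z),\psi_0(z')\rangle&=1-\frac\theta\pi,\\
\langle\psi_1(z),\psi_1(z')\rangle
&=\frac{|z||z'|}\pi\bigl(\sin\theta+(\pi-\theta)\cos\theta\bigr).
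\end{align*}
The map $\psi_1$ preserves norms, and it is $1$-Lipschitz because
$\sin\theta\geq\theta\cos\theta$ on $[0,\pi]$. Put
$\mathcal M(z,\zeta)=(\psi_0(z)\otimes\zeta,\psi_1(z))$. Let $P_k$ be the patch
extraction \eqref{eq:P} for a centred measure with second moment at most
$\beta^2\sigma_k^2$, where $\beta\geq1$. Starting from $x_0=w_0=x$, define, for
$1\leq k\leq n$,
\[
z_k=P_kA_{\sigma_k}x_{k-1},
\quad
\zeta_k=P_kA_{\sigma_k}w_{k-1},
\quad
x_k=\psi_1(z_k),
\quad
w_k=\mathcal M(z_k,\zeta_k),
\]
with the nonlinear maps applied pointwise. The tangent feature map is
$\Psi(x)=A_{\sigma_{n+1}}w_n$. Estimates of the following type are used in
\cite{BMntk}; we include the proof.

\begin{lemma}\label{lem:ntk}
One has $|\zeta_k|\leq\sqrt k\,|z_k|$ almost everywhere and
$\|w_k\|\leq\sqrt{k+1}\,\|x\|$. If $|\zeta|\leq\sqrt k\,|z|$ and
$|\zeta'|\leq\sqrt k\,|z'|$, where $k\geq1$, then
\begin{equation}\label{eq:holder}
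|\mathcal M(z,\zeta)-\mathcal M(z',\zeta')|^2
\leq|\zeta-\zeta'|^2+2k(|z|+|z'|)|z-z'|.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that
$\langle w_k(u),w_k(u')\rangle\leq(k+1)\langle x_k(u),x_k(u')\rangle$ for all
$u,u'$ outside a null set. This is clear for $k=0$. Pooling and patch extraction
average these inner products with nonnegative weights, so the assertion for
$k-1$ gives
$\langle\zeta_k(u),\zeta_k(u')\rangle\leq k\langle z_k(u),z_k(u')\rangle$. The
assertion for $k$ follows, because $1-\theta/\pi\geq0$ and
\[
(1-\theta/\pi)\langle z,z'\rangle\leq\langle\psi_1(z),\psi_1(z')\rangle.
\]
Taking $u=u'$ proves the first two claims.

If $z=0$ or $z'=0$, then \eqref{eq:holder} is immediate. Otherwise,
\[
|\psi_0(z)\otimes\zeta-\psi_0(z')\otimes\zeta'|^2
=|\zeta-\zeta'|^2+\frac{2\theta}\pi\langle\zeta,\zeta'\rangle.
\]
Since $|z-z'|^2\geq4|z||z'|\sin^2(\theta/2)\geq4|z||z'|\theta^2/\pi^2$, the last
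term is at most $k(|z||z'|)^{1/2}|z-z'|$. Adding
$|\psi_1(z)-\psi_1(z')|^2\leq|z-z'|^2$ gives \eqref{eq:holder}.
\end{proof}

\begin{theorem}\label{thm:ntk}
For every $x\in\Ltwo$ and every $\eps$-Lipschitz $\tau$ with $0<\eps\leq1/2$,
\begin{align*}
\|\Psi(L_\tau x)-L_\tau\Psi(x)\|
&\leq C\min\{\beta n\sqrt\eps,\sqrt n\}\,\|x\|,\\
\|L_\tau\Psi(x)-\Psi(x)\|
&\leq C\sqrt n\,\frac{\|\tau\|_\infty}{\sigma_{n+1}}\,\|x\|.
\end{align*}
\end{theorem}

\begin{proof}
Take $\|x\|=1$. The second bound follows from \eqref{eq:displacement},
\eqref{eq:pooling} and $\|w_n\|\leq\sqrt{n+1}$. The left side of the first bound
is always at most $C\sqrt n$, so we may assume that $\beta^2n\eps\leq1$.

Let primes denote the activations for the input $L_\tau x$, and put
$D_k=\|w_k'-L_\tau w_k\|$, so that $D_0=0$. Both $P_k$ and $\psi_1\circ P_k$ are
patch layers. Theorem~\ref{thm:main}, applied to the network $x\mapsto z_k$ and
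to the single stage $P_kA_{\sigma_k}$, gives
\[
\|z_k'-L_\tau z_k\|\leq C\beta^2\eps,
\qquad
\|\zeta_k'-L_\tau\zeta_k\|\leq D_{k-1}+C\beta^2\eps\sqrt n.
\]
The operator $L_\tau$ commutes with pointwise maps. Integrating
\eqref{eq:holder} therefore yields
\[
D_k^2\leq(D_{k-1}+a)^2+b,
\qquad
a=C\beta^2\eps\sqrt n,
\qquad
b=C\beta^2\eps n.
\]
By induction, $D_k\leq ka+\sqrt{kb}$. The last pooling adds at most
$C\beta^2\eps\sqrt n$, again by Theorem~\ref{thm:main}. The total is at most
$C(\beta^2\eps n^{3/2}+\beta n\sqrt\eps)\leq C\beta n\sqrt\eps$.
\end{proof}

\section{Analytic examples}\label{sec:examples}

Fix a smooth $\chi\geq0$ supported in the unit ball, with $\|\chi\|=1$, and put
$\chi_\ell(u)=\ell^{-d/2}\chi(u/\ell)$. Then
$\|T_a\chi_\ell-\chi_\ell\|\leq C|a|/\ell$. In this section, $o(1)$ refers to
$\ell\to\infty$ with the network fixed, and
$\mathbf e=(1,0,\ldots,0)\in\R^d$.

\subsection{Coherent accumulation under unitary convolutions}

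A unitary convolution can move two channels in opposite directions. Under a
dilation, this creates a relative shift between the channels. The following
network stores that shift and adds to it at every stage.

\begin{proposition}\label{prop:lower-local}
Let $n\geq1$, $\beta\geq1$ and $0<\sigma_1\leq\cdots\leq\sigma_n$, and put
$\eps=1/(2\beta\sqrt n)$. There are local layers $F_k$ of radius
$\beta\sigma_k$, an input $x\neq0$ and an $\eps$-Lipschitz $\tau$ such that
\[
\|\Phi(L_\tau x)-L_\tau\Phi(x)\|\geq c\,\beta\sqrt n\,\eps\|x\|.
\]
Each $F_k$ is a unitary convolution followed by a pointwise $1$-Lipschitz map.
\end{proposition}

\begin{proof}
Normalized translates of a Gaussian form a smooth curve
$\Gamma:\R\to\Ltwo(\R)$ with bounded derivatives and
$\langle\Gamma(s),\Gamma(s')\rangle=e^{-(s-s')^2/2}$. In the channel space
$\cH=\Ltwo(\R)\oplus\Ltwo(\R)$, define the unit vectors
\[
\Theta(s,t)=2^{-1/2}\bigl(\Gamma(s+t),\Gamma(s-t)\bigr).
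\]
With $\bar s=s-s'$ and $\bar t=t-t'$,
\begin{equation}\label{eq:Theta}
\langle\Theta(s,t),\Theta(s',t')\rangle
=e^{-(\bar s^2+\bar t^2)/2}\cosh(\bar s\bar t).
\end{equation}
If $|\bar t|\leq1$, this is nonincreasing in $|\bar s|$, because its logarithmic
derivative is $-\bar s+\bar t\tanh(\bar s\bar t)\leq0$ for $\bar s\geq0$.

Let $\delta\in(0,1)$, to be chosen below, and set
\[
\xi_k=\frac{\delta}{\sqrt n\,\sigma_k}\quad(1\leq k\leq n),
\qquad
\xi_{n+1}=0,
\qquad
\alpha=\beta\sigma_k\xi_k=\frac{\delta\beta}{\sqrt n}.
\]
Consider the assignment
\[
M_k:\ \mu\,\Theta(s,t+\alpha)\longmapsto\mu\,\Theta(s\xi_{k+1}/\xi_k,t),
\qquad \mu\geq0,\quad s\in\R,\quad 0\leq t\leq1.
\]
It preserves norms. Since $\xi_{k+1}\leq\xi_k$, it does not decrease inner
products, by \eqref{eq:Theta}. It is therefore well defined and $1$-Lipschitz,
and we extend it to $\cH$ by Kirszbraun's theorem. Define
\[
F_k(Z_1,Z_2)(u)
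=M_k\bigl(Z_1(u+\beta\sigma_k\mathbf e),Z_2(u-\beta\sigma_k\mathbf e)\bigr).
\]

For $\lambda\in\{1,1+\eps\}$ and $0\leq k\leq n$, put
\[
Z_k^\lambda(u)
=\chi_\ell(\lambda u_1,u_2,\ldots,u_d)\,
\Theta\bigl(\lambda\xi_{k+1}u_1,\,k(\lambda-1)\alpha\bigr).
\]
The second argument of $\Theta$ lies in $[0,1]$, since $n\eps\alpha=\delta/2$.
Take $x=Z_0^1$ and $\tau(u)=-\eps u_1\mathbf e$. Then $\|x\|=1$,
$L_\tau x=Z_0^{1+\eps}$, and $\|L_\tau\|\leq1$.

Since $h$ is centred and $\Gamma''$ is bounded, Taylor's formula gives
\[
\|A_{\sigma_k}Z_{k-1}^\lambda-Z_{k-1}^\lambda\|
\leq C\sigma_k^2\xi_k^2+o(1)=C\delta^2/n+o(1).
\]
The two shifts in $F_k$ change the cutoff by $o(1)$ and add $\lambda\alpha$ to
the second argument of $\Theta$, and $M_k$ subtracts $\alpha$. Hence
$\|F_k(Z_{k-1}^\lambda)-Z_k^\lambda\|=o(1)$. All stages are $1$-Lipschitz, so
\[
\|\Phi(Z_0^\lambda)-Z_n^\lambda\|\leq C\delta^2+o(1).
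\]
On the other hand, \eqref{eq:Theta} gives
\[
\|Z_n^{1+\eps}-L_\tau Z_n^1\|
=(1+\eps)^{-1/2}\bigl(2-2e^{-\delta^2/8}\bigr)^{1/2}\geq\delta/3.
\]
Choose $\delta=\delta(d,h)$ small and then $\ell$ large. The commutator then has
norm at least $\delta/4=(\delta/2)\beta\sqrt n\,\eps$.
\end{proof}

\begin{remark}\label{rem:beta}
For $n=1$, the map $2^{-1/2}F_1$ is a patch layer of radius $\beta\sigma_1$,
with $p$ uniform on $\{\pm\beta\sigma_1\mathbf e\}$. The constant in
Theorem~\ref{thm:main} must therefore grow at least linearly in $\beta$.
\end{remark}

\subsection{Sharpness for the tangent kernel}

\begin{proposition}\label{prop:lower-ntk}
Fix any architecture of Section~\ref{sec:ntk} with at least two input channels,
and let $0<\eps\leq1/2$. There are inputs $x\neq0$ and smooth $\eps$-Lipschitz
fields $\tau$, with $\|\tau\|_\infty$ arbitrarily small, such that
\[
\|\Psi(L_\tau x)-\Psi(x)\|\geq c\min\{n\sqrt\eps,\sqrt n\}\,\|x\|.
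\]
The same holds with $L_\tau\Psi(x)$ in place of $\Psi(x)$.
\end{proposition}

\begin{proof}
The last assertion follows from the first and the second bound in
Theorem~\ref{thm:ntk}. Using two of the channels, put
\[
x^{(m)}(u)=\chi_\ell(u)\bigl(1,\cos(mu_1)\bigr),
\qquad
\tau_m(u)=\frac\eps m\sin(mu_1)\,\mathbf e.
\]
Then $\|x^{(m)}\|\leq\sqrt2$. As $m\to\infty$, the signals $x^{(m)}$ and
$L_{\tau_m}x^{(m)}$ converge weakly to $\chi_\ell b$ and $\chi_\ell b'$, where
$b=(1,0)$, $b'=(1,J)$ and
\[
J=\frac1{2\pi}\int_0^{2\pi}\cos(s-\eps\sin s)\d s
=\frac1{2\pi}\int_0^{2\pi}\sin s\,\sin(\eps\sin s)\d s
\in\Bigl[\frac\eps\pi,\frac\eps2\Bigr].
\]
The supports stay in a fixed compact set, so the Fourier transforms converge
pointwise and boundedly. The symbol of $A_{\sigma_1}$ tends to zero at infinity,
so the convergence is strong after the first pooling. By \eqref{eq:holder},
\[
\|\Psi(L_{\tau_m}x^{(m)})-\Psi(x^{(m)})\|
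\longrightarrow
\|\Psi(\chi_\ell b')-\Psi(\chi_\ell b)\|.
\]

Let $\bar w_k(b)$ be the vector produced by the recursion on the constant input
$b$. On a signal of the form $\chi_\ell$ times a vector, pooling acts as the
identity and patch extraction as the embedding by constants, up to $o(1)$. By
positive homogeneity, \eqref{eq:holder} and induction on $k$,
\[
\|\Psi(\chi_\ell b)-\chi_\ell\bar w_n(b)\|=o(1),
\]
and likewise for $b'$. It remains to bound $|\bar w_n(b)-\bar w_n(b')|$ from
below.

We have $|\bar w_k(b)|^2=(k+1)|b|^2$ and
$\langle\bar w_k(b),\bar w_k(b')\rangle=|b||b'|\kappa_k$, where
$\theta_0=\arctan J\in[\eps/4,1/4]$, $\kappa_0=\cos\theta_0$, and
\begin{align*}
\cos\theta_k
&=\cos\theta_{k-1}+\frac{\sin\theta_{k-1}-\theta_{k-1}\cos\theta_{k-1}}\pi,\\
\kappa_k&=\Bigl(1-\frac{\theta_{k-1}}\pi\Bigr)\kappa_{k-1}+\cos\theta_k.
\end{align*}
Put $q_k=\sin(\theta_k/2)$. This sequence is nonincreasing, and
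$\eps/(4\pi)\leq q_0\leq1/8$. From $\sin\theta-\theta\cos\theta\leq\theta^3/3$
and $\theta\leq\pi\sin(\theta/2)$ we get $q_k^2\geq q_{k-1}^2(1-2q_{k-1})$.
Hence $q_k\geq q_{k-1}(1-2q_{k-1})$ and $q_k^{-1}\leq q_{k-1}^{-1}+4$. For
$k\leq n$ it follows that
\[
\theta_k\geq2q_k\geq\theta_*:=\tfrac19\min\{\eps,1/n\}.
\]
All $\kappa_k$ are nonnegative, so $\kappa_n\leq\sum_{j=0}^n(1-\theta_*/\pi)^j$.
Since $|b|,|b'|\geq1$ and $n\theta_*\leq1$,
\[
|\bar w_n(b)-\bar w_n(b')|^2
\geq2(n+1-\kappa_n)
\geq\sum_{j=0}^n\frac{j\theta_*}\pi
\geq c\min\{n^2\eps,n\}.
\]
Taking first $\ell$ and then $m$ large completes the proof.
\end{proof}

\begin{remark}
The last component of $\Psi$ is the arc-cosine kernel network
$x\mapsto A_{\sigma_{n+1}}x_n$. In the preceding example, the limiting distance
between its two outputs is at least $2q_n\geq\eps/9$ whenever $\eps\leq1/n$. For
fixed $\beta$, the optimal stability constant of this network is thus bounded
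above and below independently of its depth.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

For layers that are nonexpansive on patches, deformation stability does not
deteriorate with depth or with input resolution. Pooling limits the total error
that the layers can produce, and it also damps the part of the existing error
with which a new contribution can interact. For local layers normalized in
operator norm, only the first effect is available in general, and the optimal
constant grows as $\sqrt n$. In the tangent kernel, the gates of every layer
contribute to the error, which gives the order $\min\{n\sqrt\eps,\sqrt n\}$.

Some questions remain open. The optimal dependence on the patch size in
Theorem~\ref{thm:main} lies between $\beta$ and $\beta^2$, and we have not
determined it. The network of Proposition~\ref{prop:lower-local} uses infinitely
many channels and specially chosen nonlinearities, and we do not know whether a
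fixed activation such as ReLU attains the same growth. Finally, as in \cite{BM},
the stability estimates concern signals on $\R^d$ and do not account for
aliasing caused by subsampling.

\end{document}
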